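# Rate-Distortion Function of Lossy Compressed Sensing in the Sparse Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor takes $M$ noisy linear measurements of a $K$-sparse Gaussian vector of length $N$ and describes them at a finite rate. The best trade-off between rate and mean square error is the remote rate-distortion function (RDF). Leinonen, Codreanu, Juntti, and Kramer bounded it from below by revealing the support to both terminals. We add to their bound an explicit nonnegative support term, valid for every measurement matrix and support distribution. We then determine the remote RDF itself, up to $o(1)$ nats per nonzero entry, when $\ln N\ll K\ll N$ and $M\sim\alpha K\ln(N/K)$. This result assumes a uniform support, i.i.d. amplitudes, an i.i.d. Gaussian matrix, and white noise at a fixed signal-to-noise ratio. It also assumes that a scalar potential has a unique minimizer, which is automatic for $\alpha\ge1/2$. It holds in probability over the matrix, at each fixed normalized distortion strictly between the estimation floor and one. In this regime the side information bound is too small by a factor of order $\ln(N/K)$, and indirect observation costs an explicit constant below half a nat per nonzero entry.

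**Index Terms**—Remote source coding, compressed sensing, rate-distortion theory, side information, sublinear sparsity.

## I. INTRODUCTION

Battery-powered sensors spend much of their energy on transmission, so the number of bits needed to report a signal matters. If the signal has only $K$ nonzero entries out of $N$, compressed sensing (CS) [2], [3] acquires it with on the order of $K\ln(N/K)$ linear measurements. These measurements are noisy and must be quantized. The encoder thus compresses a source that it does not see. This is remote source coding [4], [5], and its limit is the remote RDF.

For sparse sources, this function has been studied mainly through bounds and numerical approximations. Leinonen *et al.* [1, Theorem 1] solved the variant in which both terminals receive the support as side information (SI). Their reverse water-filling formula bounds the remote RDF from below. It charges nothing for locating the nonzero entries, although this is the dominant cost for very sparse signals. They asked for a tighter bound and, ultimately, for a closed form.

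*Contributions:* We give a tighter bound in the full model of [1], and an asymptotic closed form in the usual scaling of CS.

- Theorem 1 adds a nonnegative support term to the bound of [1], for all dimensions, matrices, covariances, and support distributions.
- Theorem 2 treats the i.i.d. Gaussian model of Definition 1 under the uniqueness condition (U). Let $d$ be the distortion divided by the signal power, and let $G_0$ be standard normal. Define $t$ by $\mathbb E[G_0^2;|G_0|\le t]=d$, and put $q=\Pr(|G_0|>t)$. For fixed $d$ between the estimation floor and one, the optimal rate per nonzero entry is, in probability,
$$
q\ln\frac{eN}{K}+\frac q2\ln\frac{2\ln(N/K)}{t^2}+\frac{1-d}{2}\Big(1+\frac{t_*^2}{t^2}\Big)+o(1). \tag{1}
$$
The threshold $t_*<t$ is the only place where the measurement system enters.
- Corollary 1 shows that (1) with $t_*=0$ is the RDF of the directly observed source in the same limit.

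*Related works:* For proportional dimensions, Kipnis *et al.* [6] derived a single-letter expression under a replica symmetry postulate, with a converse for fixed sub-blocks. Gaussian and spherical codebooks were analyzed in [7], [8]. Entropy-power bounds for remote coding [9] concern sources with a density.

For directly observed spike sources, Weidmann and Vetterli [10] analyzed the threshold-and-quantize scheme that we adapt. Chang [11] split the rate into an amplitude term and a support term, and Theorem 1 follows this idea. The leading term $q\ln(N/K)$ of the direct RDF can already be extracted from these two works. A bound that is tight at vanishing distortion appears in [12]. For Gaussian mixtures, [13] bounds the RDF to within the label entropy, and [14] finds it exactly below the smallest component eigenvalue. Here the components are singular and the label entropy is the leading term. To our knowledge, the lower-order terms in (1) have had no matching converse, even for direct observation.

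Estimation under sublinear sparsity was studied in [15]–[17]. In particular, [16] obtains our potential for finitely many amplitude values and $K\asymp N^{1-\lambda}$ with $0<\lambda<1/9$. Proposition 1 is the counterpart that we need for Gaussian amplitudes. We borrow the use of entropy increments from [18], the rotation of Section IV-C from [19], and the dual approach to converses from classical rate-distortion theory [20].

*Organization:* Section II states the problem, and Section III proves the general bound. Section IV studies estimation in the sparse limit. Section V derives (1), Section VI discusses its consequences, and Section VII concludes.

*Notations:* Logarithms are natural, $x^+=\max(x,0)$, and $\|\cdot\|$ is the Euclidean norm. The binary entropy function is $h_{\rm b}$, and $\phi$ is the density of $G_0$. A subscript set selects entries or columns, and the subscript $-i$ deletes the $i$th one. Constants $C$ may change between lines. They do not depend on $N$ or on the small parameters $\epsilon,\eta$, whereas $o(1)$ terms may depend on these parameters.

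## II. LOSSY CS AND ITS REMOTE RDF

### A. Source and Measurement Model

The source vector has entries $X_i=G_iB_i$. Here $G\sim\mathcal N(0,\Sigma_G)$, and $B\in\{0,1\}^N$ has exactly $K$ ones and distribution $P(b)$. The sensor observes
$$
Y=\Phi X+W,\qquad W\sim\mathcal N(0,\Sigma_W),
$$
where $\Phi\in\mathbb R^{M\times N}$ is known. The vectors $G,B,W$ are independent, and both covariances are positive definite.

### B. Remote RDF

For block coding of independent copies of $X$, the least rate per entry at distortion $D$ is [1, (7a)]
$$
R^{\rm rem}(D)=\frac1N\inf\big\{I(Y;\hat X):\ X\to Y\to\hat X,\ \mathbb E\|X-\hat X\|^2\le ND\big\}.
$$
Let $Z=\mathbb E[X|Y]$ and $D_Z=\mathbb E\|X-Z\|^2/N$. The function $R^{\rm rem}$ is convex and nonincreasing. It is infinite below the *estimation floor* $D_Z$ and finite above it.

### C. Support SI Bound

Let $U=\mathbb E[X|Y,B]$ and $D_{Z|B}=\mathbb E\|X-U\|^2/N$. Given $B=b$, the entries of $U$ on the support are centered Gaussian with covariance
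$$
\Sigma_b=C_b\Phi_b^{\rm T}(\Phi_bC_b\Phi_b^{\rm T}+\Sigma_W)^{-1}\Phi_bC_b,
$$
where $C_b$ and $\Phi_b$ are the restrictions of $\Sigma_G$ and $\Phi$ to the support. Let $\lambda_{b,k}$ be the eigenvalues of $\Sigma_b$.

Let $R^{\rm si}(D)$ be the infimum of $I(Y;\hat X|B)/N$ at distortion $D$, over test channels with input $(Y,B)$. For $D_{Z|B}<D<\mathbb E\|X\|^2/N$, Theorem 1 of [1] gives
$$
NR^{\rm si}(D)=\sum_{b,k}\frac{P(b)}2\Big(\ln\frac{\lambda_{b,k}}{\theta}\Big)^+,\qquad \sum_{b,k}P(b)\min(\theta,\lambda_{b,k})=N(D-D_{Z|B}). \tag{2}
$$

### D. Sparse Limit

**Definition 1.** (*Sparse limit*) The support is uniform, $\Sigma_G=I$, and $\Sigma_W=\sigma_N^2I$. The matrix $\Phi$ has i.i.d. $\mathcal N(0,1/K)$ entries and is drawn once. With $p=K/N$ and $L=\ln(N/K)$, we let $N\to\infty$ so that
$$
L\to\infty,\qquad K/L\to\infty,\qquad M/(KL)\to\alpha\in(0,\infty),\qquad\sigma_N\to\sigma\in(0,\infty).
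$$

In particular, $\ln N=o(K)$. For $t\in[0,\infty]$, define
$$
q(t)=\Pr(|G_0|>t),\qquad\delta(t)=\mathbb E[G_0^2;|G_0|\le t],\qquad\Psi_\alpha(t)=q(t)+\frac\alpha2\ln\big(\sigma^2+\delta(t)\big).
$$
Put $\psi(\alpha)=\min_t\Psi_\alpha(t)$. We assume:

**(U)** The potential $\Psi_\alpha$ has a unique minimizer $t_*$.

Write $q_*=q(t_*)$ and $d_*=\delta(t_*)$. Since $q'=-2\phi$ and $\delta'=2t^2\phi$, the derivative $\Psi_\alpha'$ has the sign of $\alpha t^2/2-\sigma^2-\delta(t)$. Hence $0<t_*<\infty$ and
$$
\alpha t_*^2=2(\sigma^2+d_*). \tag{3}
$$

*Remark 1.* If $\alpha\ge1/2$, then $\alpha t^2/2-\delta(t)$ is increasing, because $2t\phi(t)<1/2$. So (U) holds for every $\sigma$. For a given $\sigma$, (U) fails for at most countably many $\alpha$, since distinct minimizers give distinct supergradients of the concave function $\psi$.

## III. RATE-DISTORTION LOWER BOUND WITH A SUPPORT TERM

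### A. Residual Uncertainty of the Support

For $v\ge0$, define
$$
g(v)=\ln2-\sum_{n\ge1}\frac{((1-4v)^+)^n}{2n(2n-1)}.
$$
This function is concave and nondecreasing, and $h_{\rm b}(x)=g(x(1-x))$ for $x\in[0,1]$. For $D>D_{Z|B}$, put
$$
\Gamma(D)=\inf_{t>0}\frac1{t^2}\Big[N(D-D_{Z|B})+\sum_{b,k}P(b)\,\mathbb E\big(t^2-\Sigma_b(k,k)G_0^2\big)^+\Big].
$$

**Lemma 1.** *Every test channel $X\to Y\to\hat X$ with distortion at most $D$ satisfies $H(B|\hat X)\le Ng(\Gamma(D)/N)$.*

*Proof.* Let $\pi_i=\Pr(B_i=1|\hat X)$. As $U_i=U_iB_i$, the Cauchy–Schwarz inequality gives $\mathbb E[U_i|\hat X]^2\le\pi_i\mathbb E[U_i^2|\hat X]$. Therefore
$$
\mathbb E(U_i-\hat X_i)^2\ge\mathbb E\operatorname{Var}(U_i|\hat X)\ge\mathbb E[(1-\pi_i)U_i^2].
$$
Multiplying $t^2B_i\le U_i^2+B_i(t^2-U_i^2)^+$ by $1-\pi_i$ and averaging yields
$$
t^2\,\mathbb E[\pi_i(1-\pi_i)]\le\mathbb E(U_i-\hat X_i)^2+\mathbb E[B_i(t^2-U_i^2)^+]. \tag{4}
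$$
By orthogonality, $\mathbb E\|U-\hat X\|^2\le N(D-D_{Z|B})$. Summing (4) gives $\sum_i\mathbb E[\pi_i(1-\pi_i)]\le\Gamma(D)$. Finally, $H(B|\hat X)\le\sum_i\mathbb E\,g(\pi_i(1-\pi_i))$, and Jensen's inequality completes the proof. ∎

### B. The Lower Bound

**Theorem 1.** *For every system of Section II-A and every $D>D_{Z|B}$,*
$$
R^{\rm rem}(D)\ge R^{\rm si}(D)+\Big[\frac{H(B)}N-g\Big(\frac{\Gamma(D)}N\Big)\Big]^+.
$$

*Proof.* Since $B\to Y\to\hat X$, we have $I(Y;\hat X)=I(Y;\hat X|B)+I(B;\hat X)$. The first term is at least $NR^{\rm si}(D)$. Lemma 1 bounds the second, which is also nonnegative. ∎

## IV. ESTIMATION IN THE SPARSE LIMIT

From now on we work under Definition 1. Probabilities and expectations include $\Phi$ unless we fix it, and $Z=\mathbb E[X|Y,\Phi]$. The RDFs and floors remain functions of $\Phi$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c_0K}$, for some $c_0>0$ and all large $N$.

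We use $\binom Nj\le e^{jL+K}$ for $j\le K$, and the following result [21]. If $n\le M$, an $M\times n$ matrix with i.i.d. $\mathcal N(0,1/M)$ entries satisfies
$$
\Pr\big(\text{some singular value differs from 1 by more than }\sqrt{n/M}+x\big)\le2e^{-Mx^2/2}. \tag{5}
$$

### A. Residual Energy

Let $S$ be the support of $X$. For an index set $T$, let $\rho(T)$ be the minimum of $\|Y-\Phi x\|^2/M$ over vectors $x$ supported in $T$. Let $\bar\delta=\delta\circ q^{-1}$, which is continuous on $[0,1]$. The next lemma does not use (U).

**Lemma 2.** *For each $\epsilon\in(0,1)$ there is $\eta\in(0,1)$ such that the following hold w.o.p.*

*(a) For all $x$ with at most $\eta K$ nonzero entries outside $S$,*
$$
e^{-\epsilon}\le\frac{\|Y-\Phi x\|^2}{M(\sigma^2+\|X-x\|^2/K)}\le e^{\epsilon}.
$$

*(b) For all $T\subseteq S$, we have $\ln\rho(T)\ge\ln(\sigma^2+\bar\delta(|T|/K))-2\epsilon$.*

*Proof.* Fix a set $T_0$ of $\lfloor\eta K\rfloor$ indices outside $S$. The matrix $\Xi=[\sqrt{K/M}\,\Phi_{S\cup T_0},\ W/(\sigma_N\sqrt M)]$ has i.i.d. $\mathcal N(0,1/M)$ entries and $o(M)$ columns. For $x$ supported in $S\cup T_0$,
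$$
Y-\Phi x=\sqrt M\,\Xi\begin{pmatrix}(X-x)_{S\cup T_0}/\sqrt K\\ \sigma_N\end{pmatrix}.
$$
There are at most $e^{\eta KL+K}$ sets $T_0$. For small $\eta$, (5) and a union bound prove (a).

For every $s>0$ and $T\subseteq S$,
$$
\|X_{S\setminus T}\|^2\ge\sum_{i\in S}\min(X_i^2,s^2)-s^2|T|.
$$
Each summand has mean $\delta(s)+s^2q(s)$. Moreover, $\sup_s\{\delta(s)+s^2(q(s)-u)\}=\bar\delta(u)$. By Dini's theorem, finitely many values of $s$ approximate this supremum uniformly over $u\in[0,1]$. Hoeffding's inequality at these values shows that, for any $\epsilon'>0$, w.o.p. $\|X_{S\setminus T}\|^2/K\ge\bar\delta(|T|/K)-\epsilon'$ for all $T\subseteq S$. Together with (a), this proves (b). ∎

### B. Estimation Floor

Split the source into its large and small parts,
$$
X_i^\sharp=X_i\mathbf 1\{|X_i|>t_*\},\qquad X^\flat=X-X^\sharp.
$$
Then $\mathbb E\|X^\flat\|^2=Kd_*$.

**Definition 2.** (*Least squares estimate*) Let $k$ be an integer with $k/K\to q_*$. The vector $X^{\rm ls}$ minimizes $\|Y-\Phi x\|$ over all $x$ with at most $k$ nonzero entries. It is reset to zero if its squared norm exceeds $9k/q_*$.

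**Proposition 1.** *Assume (U).*

*(i) For each $\epsilon>0$, w.o.p. $\|X-X^{\rm ls}\|^2\le K(d_*+\epsilon)$.*

*(ii) $\mathbb E\|Z-X^\sharp\|^2=o(K)$.*

*Proof. 1) Least squares error.* Let $T_*$ index the $k$ largest entries in magnitude. By Hoeffding's inequality, w.o.p. fewer than $k$ entries exceed $t_*+\epsilon$ in magnitude, and the others have energy at most $K(d_*+C\epsilon)$. Lemma 2(a) then gives, w.o.p.,
$$
\ln\rho(T_*)\le\ln(\sigma^2+d_*)+C\epsilon. \tag{6}
$$

Let $|T|=k$, $j=|T\setminus S|$, and $n=(M-k)/2$. The columns outside $S$ are isotropic and independent of $(Y,\Phi_S)$. Hence $\rho(T)/\rho(T\cap S)$ has the law $\mathrm{Beta}(n,j/2)$, and it equals one if $j=0$. This law stochastically dominates $\mathrm{Beta}(n,K)$, whose distribution function is at most
$$
x^n\big(e(n+K)/K\big)^K=x^ne^{o(KL)}.
$$
At most $2^Ke^{jL+K}$ sets have a given $j$. So w.o.p., simultaneously for all $T$ of size $k$,
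$$
n\ln\frac{\rho(T)}{\rho(T\cap S)}\ge-jL-\epsilon KL. \tag{7}
$$

Let $\hat T$ minimize $\rho$ among these sets, and put $u=|\hat T\cap S|/K$. For this set, $j/K=q_*-u+o(1)$. Combining $\rho(\hat T)\le\rho(T_*)$ with (6), (7), and Lemma 2(b) gives
$$
\Psi_\alpha(q^{-1}(u))=u+\frac\alpha2\ln(\sigma^2+\bar\delta(u))\le\psi(\alpha)+C\epsilon.
$$
Since $\epsilon$ is arbitrary, (U) and compactness imply that for every $\eta>0$, w.o.p. $|\hat T\setminus S|\le\eta K$. Lemma 2(a) therefore applies to the minimizer, and (6) bounds its squared error by $K(d_*+C\epsilon)$. Also $\|X\|^2\le2K$ w.o.p., so the reset does not occur. This proves (i).

*2) Location of the estimate.* By (i) and the norm bound in Definition 2,
$$
\mathbb E\|X-X^{\rm ls}\|^2\le K(d_*+o(1)). \tag{8}
$$
Write $x=X^{\rm ls}$ and set
$$
\kappa_i=(X_i-x_i)^2+t_*^2\mathbf 1\{x_i\ne0\}-\min(X_i^2,t_*^2).
$$
This equals $(X_i-x_i)^2+(t_*^2-X_i^2)^+$ if $x_i\ne0$, and $(X_i^2-t_*^2)^+$ otherwise. So $\kappa_i\ge0$, and (8) gives $\sum_i\mathbb E\kappa_i=o(K)$. For $0<\eta<t_*/2$, the same two expressions give
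$$
(x_i-X_i^\sharp)^2\le C_\eta\kappa_i+8t_*^2\,\mathbf 1\{||X_i|-t_*|\le\eta\},
$$
with $C_\eta$ independent of $N$. The indicators have total mean $O(\eta K)$. Letting $\eta\to0$ shows that $\mathbb E\|X^{\rm ls}-X^\sharp\|^2=o(K)$.

*3) Lower bound on the estimation error.* Let $\mu_N=\mathbb E\|X-Z\|^2/K$. Fix $\alpha'>\alpha$, and add independent measurements until there are $M'=\lceil\alpha'KL\rceil$. Put $h_m=h(Y_1,\dots,Y_m|\Phi)-\frac m2\ln2\pi e$. Predicting each added measurement from $Z$ and its matrix row gives
$$
h_{M'}-h_M\le\tfrac12(M'-M)\ln(\sigma_N^2+\mu_N). \tag{9}
$$

Let $X^{\rm q}_i=\lfloor LX_i^\sharp\rfloor/L$. Then $H(X^{\rm q})\le Nh_{\rm b}(q_*p)+O(K\ln L)$. Each entry of $Y-\Phi X^{\rm q}$ has second moment $\sigma^2+d_*+o(1)$. Conditioning on $X^{\rm q}$ therefore gives
$$
h_M\le KL(\psi(\alpha)+o(1)). \tag{10}
$$

Now consider the system with $M'$ rows. The density of $Y$ given $\Phi$ is the average of the $\mathcal N(\Phi X',\sigma_N^2I)$ density over an independent copy $X'$ of $X$. Evaluate it at $Y$ and average over the columns outside $S$, keeping $(X,W,\Phi_S)$ fixed. Call the result $\bar f$.

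If the support of $X'$ meets $S$ in $T$, its contribution becomes the $\mathcal N(\Phi_TX'_T,vI)$ density at $Y$, for some $v\ge\sigma_N^2$. Maximizing over the mean and variance bounds this by $(2\pi e\rho(T))^{-M'/2}$. The support of $X'$ contains $T$ with probability at most $e^{-|T|L}$. Thus
$$
\bar f\le2^K\max_{T\subseteq S}e^{-|T|L}(2\pi e\rho(T))^{-M'/2},\qquad\bar f\le(2\pi\sigma_N^2)^{-M'/2}.
$$
Jensen's inequality gives $h(Y|\Phi)\ge-\mathbb E\ln\bar f$. Use the first bound on the event of Lemma 2(b), and the second off it. This yields
$$
h_{M'}\ge KL(\psi(\alpha')-o(1)). \tag{11}
$$

Let $t'$ minimize $\Psi_{\alpha'}$. By (9)–(11),
$$
\liminf\tfrac12\ln(\sigma^2+\mu_N)\ge\frac{\psi(\alpha')-\psi(\alpha)}{\alpha'-\alpha}\ge\tfrac12\ln(\sigma^2+\delta(t')).
$$
As $\alpha'\downarrow\alpha$, (U) forces $t'\to t_*$. Hence $\liminf\mu_N\ge d_*$. Orthogonality and (8) now give $\mathbb E\|Z-X^{\rm ls}\|^2=o(K)$, and step 2 completes the proof. ∎

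### C. Entrywise Scalar Channels

Fix $i$. Multiply $Y$ by an orthogonal matrix that depends only on the column $\Phi_i$ and has first row $\Phi_i^{\rm T}/\|\Phi_i\|$. The result consists of
$$
\|\Phi_i\|X_i+a^{\rm T}X_{-i}+w\qquad\text{and}\qquad Y'=\Phi'X_{-i}+W'.
$$
By rotational invariance, $X,\Phi_i,a,w,\Phi',W'$ are independent. The entries of $a$ and $\Phi'$ are i.i.d. $\mathcal N(0,1/K)$, and those of $w$ and $W'$ are i.i.d. $\mathcal N(0,\sigma_N^2)$.

Given $B_i$, the *reduced system* $(X_{-i},\Phi',Y')$ has dimensions $N-1$, $M-1$, and $K-B_i$. After rescaling by a factor $1+o(1)$, it satisfies Definition 1. So Proposition 1 applies to it.

For any estimate $\check X$ computed from $(Y',\Phi')$, the variable
$$
V_i=X_i+\xi_i,\qquad\xi_i=\frac{a^{\rm T}(X_{-i}-\check X)+w}{\|\Phi_i\|} \tag{12}
$$
is a function of $(Y,\Phi)$. Given $(X,\Phi_i,\Phi',W')$, the noise $\xi_i$ is exactly $\mathcal N(0,s_i^2)$, where
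$$
s_i^2=\frac{\sigma_N^2+\|X_{-i}-\check X\|^2/K}{\|\Phi_i\|^2}.
$$
Given $B_i$, the entry $X_i$ is independent of $(\xi_i,s_i,Y',\Phi)$.

Below, $\check X$ is either the least squares estimate or a conditional mean. Since $K\|\Phi_i\|^2$ is $\chi^2_M$, both choices satisfy
$$
\mathbb E[s_i^{2n}|B_i]=O(L^{-n}),\qquad\mathbb E[\xi_i^{2n}|B_i]=O(L^{-n}) \tag{13}
$$
for each fixed $n$. The relevant noise level is
$$
\tau=\frac{t_*^2}{2L}=(1+o(1))\frac{K(\sigma^2+d_*)}M,
$$
where we used (3). We write $\mathbb E_1$ for expectation given $B_i=1$.

## V. REMOTE RDF IN THE SPARSE LIMIT

Assume (U). For fixed $\Phi$, consider the Lagrangian
$$
F(\theta)=\inf_{X\to Y\to\hat X}\Big\{I(Y;\hat X)+\frac{\mathbb E\|X-\hat X\|^2}{2\theta}\Big\}.
$$
In Sections V-A to V-C, $t$ is any sequence converging to a limit in $(t_*,\infty)$. We put $\theta=t^2/(2L)$, $q=q(t)$, and $\delta=\delta(t)$.

Describing an entry of size $z$ lowers the distortion term by about $z^2/(2\theta)$. Its position and value cost about
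$$
c(z)=L+\tfrac12\ln(1/\theta)+z^2/2.
$$
The net gain from describing the entries above $t$ is
$$
J=\mathbb E\Big[\frac{G_0^2}{2\theta}-c(G_0);\,|G_0|>t\Big]=\frac{1-\delta}{2\theta}-q\Big(L+\frac12\ln\frac1\theta\Big)-\frac{1-\delta}2.
$$
We show that $F(\theta)/K$ is within $o(1)$ of
$$
f_N(t)=\frac1{2\theta}+q-J+\frac{(1-\delta)\tau}{2\theta}=\frac{\delta}{2\theta}+q\Big(L+1+\frac12\ln\frac1\theta\Big)+\frac{1-\delta}2\Big(1+\frac{t_*^2}{t^2}\Big). \tag{14}
$$

### A. Achievability

**Proposition 2.** $\mathbb EF(\theta)\le K(f_N(t)+o(1))$.

*Proof.* In (12), take $\check X$ to be the least squares estimate of the reduced system with $k=\lfloor q_*K\rfloor$. This choice does not depend on $B_i$. By Proposition 1(i) and concentration of $\chi^2_M$, for each $\epsilon>0$ and either value of $B_i$,
$$
s_i^2\le(1+\epsilon)\tau\quad\text{w.o.p.} \tag{15}
$$
Use the test channel
$$
\hat X_i=A_i(V_i+\sqrt\theta\,G_i'),\qquad A_i=\mathbf 1\{|V_i|>t\},
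$$
with fresh independent standard normal variables $G_i'$. Its average total distortion is $K-\sum_i\mathbb E[A_i(2X_iV_i-V_i^2-\theta)]$.

Fix a small $\eta>0$. Let $\omega(x)=1$ for $|x|>t-\eta$, and $\omega(x)=\eta$ otherwise. Then $\nu=\int\phi\,\omega\le q+2\eta$. Let $Q$ have density $p\phi\omega$ together with an atom of mass $1-p\nu$ at zero.

The mutual information is at most the sum over $i$ of the mean divergence of $P_{\hat X_i|Y}$ from $Q$. This divergence is $-\ln(1-p\nu)$ when $A_i=0$. When $A_i=1$, it is at most
$$
c(V_i)-\tfrac12+\tfrac\theta2+\ln(1/\eta)\Pr(\sqrt\theta|G_0|>\eta)=c(V_i)-\tfrac12+o(1).
$$
Adding rate and distortion gives
$$
\mathbb EF(\theta)\le\frac K{2\theta}+K(q+2\eta+o(1))-\sum_i\mathbb E\Big[A_i\Big(\frac{2X_iV_i-V_i^2}{2\theta}-c(V_i)-o(1)\Big)\Big]. \tag{16}
$$

*1) Zero entries.* Given $B_i=0$, the summand is at most $CL\,\mathbb E[V_i^2A_i|B_i=0]$ in absolute value. Choose $\epsilon$ and $c_1>0$ so that $t^2/(2(1+\epsilon)\tau)\ge(1+c_1)L$ for large $N$. On the event (15), the Gaussian tail contributes $O(e^{-(1+c_1)L})$ to this expectation. Its complement contributes $O(e^{-c_0K/2})$, by (13) and Cauchy–Schwarz. Since $K/L\to\infty$, the zero entries contribute $O(NLe^{-(1+c_1)L})=o(K)$ in total.

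*2) Nonzero entries.* Given $B_i=1$ and $s_i=s$, we have $V_i\sim\mathcal N(0,1+s^2)$, and the conditional mean of $X_i$ given $V_i$ is $V_i/(1+s^2)$. Put $t'=t/\sqrt{1+s^2}$. Up to $o(1)$, the summand equals
$$
\frac{(1-s^2)(1-\delta(t'))-t^2q(t')}{2\theta}-\frac{q(t')}2\ln\frac1\theta-\frac{(1+s^2)(1-\delta(t'))}2.
$$
We have $|t'-t|\le ts^2/2$, and $\delta(t')+t^2q(t')$ is stationary at $t'=t$. The first two derivatives of $q$ and $\delta$ are bounded. So the expression equals
$$
J-\frac{(1-\delta)s^2}{2\theta}+O(Ls^4+s^2\ln L).
$$
By (13) and (15), its mean is at least $J-(1-\delta)\tau/(2\theta)-o(1)$. Substitute this in (16), use $\sum_i\Pr(B_i=1)=K$, and let $\eta\to0$. ∎

### B. Entrywise Side Information

Revealing the whole support would remove the interference of the small entries, which affects the constant term of (1). We instead reveal only the bit $B_i$ when estimating $X_i$, and never give it to the decoder. Define
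$$
\tilde Z_i=\mathbb E[X_i|Y,\Phi,B_i],\qquad\xi_i^0=\frac{a^{\rm T}X_{-i}^\flat+w}{\|\Phi_i\|},\qquad\zeta_i=X_i+\xi_i^0.
$$
The important feature of $\xi_i^0$ is that it depends only on $(X^\flat,W,\Phi)$.

**Lemma 3.** *Let $\xi$ be independent of $G_0$, with mean zero, variance $v$, and all moments finite. For $V=G_0+\xi$,*
$$
\mathbb E\Big(\mathbb E[G_0|V]-\frac V{1+v}\Big)^2\le33\,\mathbb E\xi^6.
$$

*Proof.* Let $\operatorname{mmse}(\gamma)$ be the least mean square error in estimating $\xi$ from $\sqrt\gamma\,\xi+G_0$. By [22], this function is smooth on $[0,\infty)$, with
$$
\operatorname{mmse}'=-\mathbb E[m_2^2],\qquad\operatorname{mmse}''=\mathbb E[2m_2^3-m_3^2],
$$
where $m_n$ is the $n$th posterior central moment. Jensen's inequality gives $\mathbb E m_3^2\le64\,\mathbb E\xi^6$. Hence $\operatorname{mmse}(1)\ge v-v^2-32\,\mathbb E\xi^6$.

Estimating $G_0$ and estimating $\xi$ from $V$ have the same error. By orthogonality, the left side of the claim is $v/(1+v)-\operatorname{mmse}(1)$. This is at most $v^3+32\,\mathbb E\xi^6$. ∎

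**Lemma 4.** *(a) $\mathbb E_1(\tilde Z_i-X_i)^6=O(L^{-3})$ and $\mathbb E_1(\tilde Z_i-\zeta_i)^2=o(1/L)$.*

*(b) For some $\Delta_i(\Phi)$ with $\mathbb E|\Delta_i|\to0$,*
$$
\mathbb E_1\Big[\Big(\frac{\tilde Z_i^2}{2\theta}-c(\tilde Z_i)\Big)^+\,\Big|\,\Phi\Big]=J-\frac{(1-\delta)\tau}{2\theta}+\Delta_i(\Phi).
$$

*Proof.* Condition on $B_i=1$ throughout, and take $\check X=\mathbb E_1[X_{-i}|Y',\Phi']$ in (12). Given $(Y',\Phi)$, the noise $\xi_i$ has mean zero and is independent of $X_i\sim\mathcal N(0,1)$. Let $v_i$ be its conditional variance.

The data $(Y,\Phi)$ and $(V_i,Y',\Phi)$ determine each other. Therefore $\tilde Z_i-X_i=\xi_i-\mathbb E_1[\xi_i|V_i,Y',\Phi]$, and (13) gives the first claim of (a). Lemma 3 and (13) also give
$$
\mathbb E_1\Big(\tilde Z_i-\frac{V_i}{1+v_i}\Big)^2=O(L^{-3}),\qquad\mathbb E_1\Big(V_i-\frac{V_i}{1+v_i}\Big)^2\le\mathbb E_1v_i^2=O(L^{-2}). \tag{17}
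$$
By Proposition 1(ii) for the reduced system,
$$
\mathbb E_1(\xi_i-\xi_i^0)^2=\mathbb E\|\Phi_i\|^{-2}\cdot\frac{\mathbb E_1\|X^\sharp_{-i}-\check X\|^2}K=o(1/L). \tag{18}
$$
Equations (17) and (18) prove the second claim of (a).

The entries of $X^\flat_{-i}$ are uncorrelated by sign symmetry, so
$$
\mathbb E_1[(\xi_i^0)^2|\Phi]=\frac{\sigma_N^2+d_*\frac{K-1}{N-1}\|a\|^2}{\|\Phi_i\|^2}.
$$
Here $K\|a\|^2$ is $\chi^2_{N-1}$. Put $\bar v_i=\mathbb E_1[\xi_i^2|\Phi]=\mathbb E_1[v_i|\Phi]$. The last display, (18), and Cauchy–Schwarz give
$$
\mathbb E|\bar v_i-\tau|=o(1/L). \tag{19}
$$

For (b), write
$$
\Big(\frac{z^2}{2\theta}-c(z)\Big)^+=\frac{1-\theta}{2\theta}\chi(z),\qquad\chi(z)=(z^2-\tilde t^2)^+,\qquad\tilde t^2=\frac{t^2+\theta\ln(1/\theta)}{1-\theta}.
$$
Since $|\chi(z)-\chi(z')|\le|z^2-z'^2|$, (17) lets us replace $\tilde Z_i$ by $V_i/(1+v_i)$. The mean absolute error in (b) is $O(L^{-1/2})$.

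The function $\Theta(x,v)=\mathbb E\chi((G_0+x)/(1+v))$ is smooth and even in $x$. Gaussian integration by parts gives
$$
\partial_x^2\Theta(0,0)=-\partial_v\Theta(0,0)=\mathbb E[G_0\chi'(G_0)]=2(1-\delta(\tilde t)).
$$
Hence, for all $x\in\mathbb R$ and $v\ge0$,
$$
\Theta(x,v)=\Theta(0,0)+(1-\delta(\tilde t))(x^2-2v)+O(x^4+v^2).
$$
This follows from Taylor's theorem when $|x|,v\le1$, and from $0\le\Theta\le1+x^2$ otherwise. Since $X_i$ is independent of $(\xi_i,v_i,\Phi)$,
$$
\mathbb E_1\Big[\chi\Big(\frac{V_i}{1+v_i}\Big)\Big|\Phi\Big]=\Theta(0,0)-(1-\delta(\tilde t))\bar v_i+O(\mathbb E_1[\xi_i^4|\Phi]).
$$

Finally, $\tilde t-t=O(L^{-1}\ln L)$, and $z^2/(2\theta)-c(z)=O(\ln L)$ between these two thresholds. So $\frac{1-\theta}{2\theta}\Theta(0,0)=J+o(1)$. Equations (13) and (19) complete the proof. ∎

### C. Converse

**Proposition 3.** $\mathbb E\big(Kf_N(t)-F(\theta)\big)^+=o(K)$.

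*Proof.* Fix a small $\epsilon>0$ such that $t_*+2\epsilon<t$ and $4\epsilon(t+4\epsilon)\le t^2$ for large $N$. Fix $\Phi$ and a test channel with finite distortion. Until the last step, expectations are conditional on $\Phi$. Define
$$
\ell(z,y)=\max\Big\{\frac{y^2-2zy}{2\theta},\ \frac{(z-y)^2}{2\theta}-c(z)\Big\}.
$$
The Markov condition gives $\mathbb E[X_i\hat X_i]=\mathbb E[\tilde Z_i\hat X_i]$. Therefore
$$
\frac{\mathbb E\|X-\hat X\|^2}{2\theta}=\frac K{2\theta}+\sum_i\mathbb E\ell(\tilde Z_i,\hat X_i)-\sum_i\mathbb E\Big(\frac{\tilde Z_i^2}{2\theta}-c(\tilde Z_i)\Big)^+. \tag{20}
$$
The last sum is evaluated by Lemma 4(b), since $\tilde Z_i=0$ when $B_i=0$. It remains to bound the rate plus the first sum.

*1) A simpler loss.* Define the following function of $(X,W)$ and $y$:
$$
\ell_i(y)=\begin{cases}
y^2/(2\theta),&X_i=0,\\
-(t+4\epsilon)|y|/\theta,&|y|\le\epsilon,\ 0<|X_i|\le t+3\epsilon,\\
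\ln L,&|y|\le\epsilon,\ |X_i|>t+3\epsilon,\\
-(t_*+\epsilon)^2/(2\theta),&|y|>\epsilon,\ 0<|X_i|\le t_*,\\
(1-\epsilon)(\zeta_i-y)^2/(2\theta)-c(X_i)+2\epsilon,&|y|>\epsilon,\ |X_i|>t_*.
\end{cases}
$$
We claim that, for large $N$ and all $y$,
$$
\ell(\tilde Z_i,y)\ge\ell_i(y)-B_ie_i, \tag{21}
$$
where
$$
e_i=\Big(\frac{\tilde Z_i^2}{2\theta}+\ln L\Big)\mathbf 1\{|\tilde Z_i-X_i|>\epsilon\}+\frac{(\tilde Z_i-\zeta_i)^2}{2\epsilon\theta}+\frac{|\tilde Z_i^2-X_i^2|}2+2\epsilon.
$$

The first case is an equality. The fifth follows from the second branch of $\ell$ and the inequality $(u+v)^2\ge(1-\epsilon)u^2-v^2/\epsilon$. In the other three cases, $\ell_i\le\ln L$ and $\ell(z,y)\ge-z^2/(2\theta)$, so (21) holds when $|\tilde Z_i-X_i|>\epsilon$.

Suppose that $|\tilde Z_i-X_i|\le\epsilon$. The first branch of $\ell$ settles the second and fourth cases. In the third case, $|\tilde Z_i-y|\ge t+\epsilon$ and $\tilde Z_i^2/2\le(\tilde Z_i-y)^2+\epsilon^2$. The second branch is then at least $2\epsilon L/t-O(\ln L)\ge\ln L$. This proves (21).

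*2) An exponential moment.* Fix $y\in\mathbb R^N$ and condition on $(B,X^\flat,W)$. All shifts $\xi_i^0$ are then fixed. The large entries are independent, with density $\phi/q_*$ on $\{|x|>t_*\}$.

The product $\phi(x)e^{c(x)}=e^L/\sqrt{2\pi\theta}$ is constant. So in the fifth case, whatever the shift,
$$
\int_{|x|>t_*}\phi(x)e^{-\ell_i(y_i)}\,dx\le\frac{e^{L-2\epsilon}}{\sqrt{1-\epsilon}}\le e^{L-\epsilon}.
$$
The resulting bound depends on $(X^\flat,W)$ only through which support entries are large. These indicators are independent given $B$. Averaging over them gives
$$
\mathbb E\big[e^{-\sum_i\ell_i(y_i)}\,\big|\,B\big]\le\prod_{i:B_i=0}e^{-y_i^2/(2\theta)}\prod_{i:B_i=1}m(y_i),
$$
where
$$
m(y)=\begin{cases}(1-q(t+3\epsilon))e^{(t+4\epsilon)|y|/\theta}+1/L,&|y|\le\epsilon,\\ e^{(t_*+\epsilon)^2/(2\theta)}+e^{L-\epsilon},&|y|>\epsilon.\end{cases}
$$

Since $K$ is a mode of the binomial law with parameters $(N,p)$, the law of $B$ is at most $N+1$ times the i.i.d. Bernoulli$(p)$ law. Hence
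$$
\mathbb Ee^{-\sum_i\ell_i(y_i)}\le(N+1)\prod_i\big[(1-p)e^{-y_i^2/(2\theta)}+p\,m(y_i)\big].
$$
For large $N$, each factor is at most $1-p(q-C\epsilon)$, as three cases show.

- If $|y_i|\le\epsilon\theta$, then $m(y_i)\le1-q+C\epsilon$, which suffices.
- If $\epsilon\theta<|y_i|\le\epsilon$, the factor is at most $e^{-\epsilon^2\theta/2}+2e^{-L/2}$. This is at most $1-p$, because $\theta\asymp1/L$.
- If $|y_i|>\epsilon$, the factor is at most $e^{-\epsilon^2/(2\theta)}+e^{-L(1-(t_*+\epsilon)^2/t^2)}+e^{-\epsilon}$. This is again at most $1-p$.

Consequently,
$$
\sup_y\ln\mathbb Ee^{-\sum_i\ell_i(y_i)}\le\ln(N+1)-K(q-C\epsilon). \tag{22}
$$

*3) Combining the bounds.* We have $I(Y;\hat X)=I(X,W;\hat X)$. Apply the Donsker–Varadhan inequality $D(P\|Q)\ge\mathbb E_Pf-\ln\mathbb E_Qe^f$ to the law of $(X,W)$ given $\hat X=y$, with $f=-\sum_i\ell_i(y_i)$. Averaging over $y$ and using (22) gives
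$$
I(Y;\hat X)+\sum_i\mathbb E\ell_i(\hat X_i)\ge K(q-C\epsilon)-\ln(N+1).
$$
Together with (20), (21), and Lemma 4(b), this yields
$$
F(\theta)\ge Kf_N(t)-C\epsilon K-\ln(N+1)-p\sum_i\big(\mathbb E_1[e_i|\Phi]+|\Delta_i(\Phi)|\big).
$$
The error terms do not depend on the test channel.

Now average over $\Phi$. By Lemma 4(a), the event in $e_i$ has probability $O(L^{-3})$ given $B_i=1$. By Cauchy–Schwarz, the first term of $e_i$ has mean $O(L^{-1/2})$. The next two have mean $o(1)$, again by Lemma 4(a). Thus $\mathbb E_1e_i\le2\epsilon+o(1)$. Since $\ln N=o(K)$ and $\epsilon$ is arbitrary, the claim follows. ∎

### D. Characterization of the Remote RDF

**Theorem 2.** *Consider the sparse limit of Definition 1 and assume (U). The following hold in probability over $\Phi$.*

*(a) $ND_Z/K\to d_*$. In particular, for fixed $d<d_*$, we have $R^{\rm rem}(Kd/N)=\infty$ with probability tending to one.*

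*(b) Fix $d\in(d_*,1)$, define $t$ by $\delta(t)=d$, and put $q=q(t)$. Then*
$$
\frac NKR^{\rm rem}\Big(\frac{Kd}N\Big)=q(L+1)+\frac q2\ln\frac{2L}{t^2}+\frac{1-d}2\Big(1+\frac{t_*^2}{t^2}\Big)+o(1). \tag{23}
$$

*Proof.* By the triangle inequality,
$$
\big|\sqrt{ND_Z}-\sqrt{Kd_*}\big|^2\le\mathbb E[\|Z-X^\sharp\|^2\,|\,\Phi].
$$
Proposition 1(ii) and Markov's inequality give (a).

For (b), Propositions 2 and 3 imply that $\mathbb E|F(\theta)/K-f_N(t)|\to0$ along every admissible sequence of thresholds. By (a), $Kd/N>D_Z$ with probability tending to one. On this event, convexity of the RDF gives
$$
NR^{\rm rem}(Kd/N)=\sup_{\beta>0}\{F(1/(2\beta))-\beta Kd\}.
$$

Let $r_N$ be the right side of (23) without the $o(1)$ term. Put $\beta_z=L/t^2+z\sqrt L$ and
$$
\Lambda_N(z)=F(1/(2\beta_z))/K-\beta_zd-r_N.
$$
This function is concave, because $F$ is an infimum of affine functions of $\beta$. For fixed $z$, the corresponding threshold is $t_z=\sqrt{L/\beta_z}=t-zt^3/(2\sqrt L)+O(1/L)$.

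By (14), the terms of order $L$ in $f_N(t_z)-\beta_zd$ are $L\,\Omega(t_z)$, where
$$
\Omega(s)=\frac{\delta(s)-d}{s^2}+q(s),\qquad\Omega'(s)=-\frac{2(\delta(s)-d)}{s^3}.
$$
Thus $\Omega(t)=q$, $\Omega'(t)=0$, and $\Omega''(t)=-4\phi(t)/t$. The remaining terms change by $O(L^{-1/2}\ln L)$ when $t_z$ is replaced by $t$. For each fixed $z$, it follows that
$$
\Lambda_N(z)\to-\tfrac12t^5\phi(t)z^2\quad\text{in probability}.
$$

Fix $\eta>0$. With probability tending to one, $\Lambda_N(0)$ exceeds both $\Lambda_N(\pm\eta)$. Concavity then gives
$$
\Lambda_N(0)\le\sup_z\Lambda_N(z)\le2\Lambda_N(0)-\min_\pm\Lambda_N(\pm\eta).
$$
The two bounds tend to $0$ and $t^5\phi(t)\eta^2/2$. Letting $\eta\to0$ proves (23). ∎

**Corollary 1.** *Let the source be as in Definition 1, and let the encoder observe $X$ itself. For each fixed $d\in(0,1)$, its RDF satisfies (23) with $t_*=0$.*

*Proof.* Repeat the arguments with $Y=X$, $V_i=\tilde Z_i=\zeta_i=X_i$, and $t_*=\tau=0$. All noise terms vanish, the fourth case in the definition of $\ell_i$ is empty, and Proposition 1 is not needed. ∎

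## VI. RATE-DISTORTION BEHAVIOR

This section assumes Definition 1 and (U), and fixes $d\in(d_*,1)$.

### A. Tightness of the Lower Bounds

Here $\Sigma_b=I-(I+\Phi_b^{\rm T}\Phi_b/\sigma_N^2)^{-1}$. Its eigenvalues lie in $[0,1]$, and by (5) their average tends to one. Hence (2) gives, in probability,
$$
\frac NKD_{Z|B}\to0,\qquad\frac NKR^{\rm si}\Big(\frac{Kd}N\Big)\to\frac12\ln\frac1d.
$$
The SI bound therefore misses the floor $d_*$. It also underestimates the rate by a factor asymptotic to $2qL/\ln(1/d)$.

Theorem 1 recovers the leading term. Evaluate the infimum in $\Gamma$ at the threshold with $\delta(t)=d$. Since $\Sigma_b(k,k)\le1$ and $ND_{Z|B}=K-\sum_{b,k}P(b)\Sigma_b(k,k)$,
$$
t^2\,\Gamma(Kd/N)\le Kd-K+K\,\mathbb E\max(t^2,G_0^2)=Kt^2(1-q).
$$
Moreover, $H(B)\ge KL$ and $Ng((1-q)p)=(1-q)KL+O(K)$. So the support term contributes at least $qKL-O(K)$ nats per source vector.

### B. Effect of the Measurements

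By data processing, the direct RDF bounds the remote RDF of every sensor from below. Theorem 2 and Corollary 1 show that the Gaussian CS sensor exceeds this bound by
$$
\frac{(1-d)\,t_*^2}{2t^2}+o(1)
$$
nats per nonzero entry, and the constant is less than $1/2$. Additional measurements thus lower the floor but save little rate above it.

For example, $\alpha=1$ and $\sigma^2=0.1$ give $t_*\approx0.52$ and $d_*\approx0.034$. At $t=1$ we have $d\approx0.199$, and (23) reads approximately $0.317L+0.159\ln L+0.935$. Indirect observation accounts for about $0.107$ of the constant. The SI bound tends to about $0.808$.

### C. Effect of the Amplitude Distribution

With support SI, Gaussian amplitudes are the hardest to compress for a given covariance [1, Remark 4]. This fails without SI. Let the amplitudes be independent random signs. Using $X$ in place of $U$ and $t=1$ in (4) gives $H(B|\hat X)\le Ng(pd)$. Every sensor then needs at least $(1-d)KL-O(K)$ nats per source vector. Gaussian amplitudes need only $(q+o(1))KL$, and $1-d=q+2t\phi(t)>q$.

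## VII. CONCLUSIONS AND FUTURE WORK

We added a support term to the SI bound of [1], without restricting its model. In the Gaussian sparse limit and under (U), we determined the remote RDF to within $o(1)$ nats per nonzero entry, at each fixed normalized distortion in $(d_*,1)$. The encoder attaining this rate forms a scalar statistic for each entry, thresholds it, and describes the survivors at a common water level.

The expansion is asymptotic, and we have not bounded its error at finite dimensions. It does not cover distortions approaching $d_*$, sparsity $K=O(\ln N)$, or a fixed ratio $K/N$. Our encoder also uses an exhaustive least squares search. Extending (23) to these regimes, to structured matrices, and to efficient encoders is left open.
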